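# Approximating Minimum-Time Black Start Allocation in Power Systems with a Transmission Backbone

Claude

*Autonomous unpublished manuscript*

After a blackout, a few black start units must supply the power that starts other generators, which then start further ones. We study how to choose these units within a budget so that restoration ends as early as possible. The model has crew limits, island energization constraints, cranking powers and times, generation limits, and branch ratings under transportation flows. It omits reactive power. Our main assumption is that the generators are connected by branches rated at least twice the largest cranking power. Under this and mild conditions on capacities and load, we give an algorithm, polynomial in the size of the time-indexed model, that respects the budget and comes within a factor $O(1+\log(\tau_{\max}/\tau_{\min}))$ of the optimal restoration time. Here $\tau_{\max}/\tau_{\min}$ is the spread of the cranking times, so the factor is independent of the network and is constant for bounded spread. The algorithm rests on valid inequalities that involve only the allocation variables. Without the assumption on ratings, approximation within $n^{1-\varepsilon}$ on $n$ buses is NP-hard. The method also gives a constant-factor approximation for all-port line broadcasting in arbitrary connected graphs.

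*Subject classifications:* Energy, Integer Programming, Approximation Algorithms

## 1. Introduction

Most generators cannot start without electricity. They draw *cranking power* from the grid for some time before they produce anything. Recovery from a complete blackout therefore depends on black start units (BSUs), which start unaided. This capability is expensive, and the black start allocation (BSA) problem asks where a limited budget for it should be spent.

Patsakis, Aravena, Rajan, and Oren (henceforth PARO) model BSA as a time-indexed mixed integer program. They strengthen its connectivity constraints and obtain near-optimal solutions for large synthetic systems. Their motivation is the planner's need to know what restoration performance a given budget can buy. We ask whether that question can be answered efficiently, with a guarantee.

The difficulty is that restoration is a cascade. The worth of a BSU depends on the generators it can crank through the network, on those that they can crank in turn, and so on. Even one stage is an NP-hard location problem, and errors made at successive stages would normally multiply.

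We show that they need not. Suppose that the generators are joined by a backbone of branches, each able to carry two cranking loads. Under this condition and the mild ones in Assumption 1, we find an allocation within the budget, and a complete restoration plan, whose duration is $O(J)$ times the optimum. Here $J$ is the number of distinct cranking times after rounding down to powers of two. The factor does not depend on the topology, the number of generators, or their sizes and costs.

The algorithm works backward from the restored system. At each stage it selects supplying generators whose own cranking demand is comparable, *on every cut of the network*, to that of every competing plan. The constant lost at a stage is repaid by a fixed number of extra cranking rounds, so it is not passed to the next stage. What remains at the end is a single transportation constraint on the allocation variables.

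We also show that the backbone condition cannot be dropped, and we derive consequences for source location and broadcasting. Our setting differs from that of PARO in two ways: we minimize the completion time instead of a cumulative measure, and we omit their aggregate reactive power constraint. The constants are large, and we report no experiments. All proofs are in the appendix.

## 2. Literature Review

### 2.1. Black Start Allocation and Power System Restoration

Integer programs for BSA were developed by Qiu et al. (2016), Patsakis et al. (2018), and PARO. Sun et al. (2011) optimize the start-up sequence for given BSUs. Chopra et al. (2022) minimize the restoration time for given BSUs, prove that start-up sequencing is NP-hard, and develop computational bounds. We know of no earlier worst-case approximation guarantee for a model that combines allocation, cranking power, and branch ratings.

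### 2.2. Source Location and Broadcasting

A single stage of the cascade is the simultaneous source location problem of Andreev et al. (2009). They obtain the optimal number of sources with a polylogarithmic violation of the capacities, while the greedy algorithm loses a logarithmic factor in cost. Chakrabarty et al. (2013) prove that undirected flows are nearly additive on irreducible sets of sources, and apply this to sources of similar strength. Their inequality (Proposition 2) is the closest antecedent of our method. We build on it a comparison that allows arbitrary strengths and holds on every cut, which is what permits iteration.

With identical units of unlimited capacity and unit ratings, the cascade becomes broadcasting along edge-disjoint paths. Farley (1980) showed that $\lceil\log_2 n\rceil$ rounds always suffice, and our halving step adapts the idea of doubling along a tree. Minimizing the number of rounds in the all-port model is NP-hard, and is polynomial on trees (see Cohen et al. 2002). The ratios known to us for general graphs grow with $n$ (see Fraigniaud 2001).

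Our allocation step combines the disjoint balls of Hochbaum and Shmoys (1986) with the sorted rounding of Shmoys and Tardos (1993). The uncrossing in Section 7.2 is standard in source location (e.g., Arata et al. 2002).

## 3. Notation

The power system is a connected undirected graph with buses $N$, branches $E$, and generating units $G$. Branch $e$ has rating $s_e\ge0$, and bus $i$ has load $D_i\ge0$. Unit $g$ is located at a bus. It has allocation cost $c_g\ge0$, cranking power $a_g>0$, integer cranking time $\tau_g\ge1$, capacity $p_g$, and minimum output $p_g^{\min}\in[0,p_g]$. The budget is $B$, and the crews can energize $K\ge1$ branches per time step. We let $\alpha=\max_g a_g$, and we let $J$ be the number of distinct values of $\lfloor\log_2\tau_g\rfloor$. Thus $J\le2+\log_2(\tau_{\max}/\tau_{\min})$.

For $W\subseteq N$, let $G(W)$ be the set of units located in $W$, and let $s(W)$ be the total rating of the branches with exactly one endpoint in $W$. For any vector $x$, we write $x(A)$ for the sum of its entries over $A$. If $x$ is indexed by units and $A\subseteq G$, then $x_A$ is the vector on buses with $x_A(W)=x(A\cap G(W))$. In particular, $a_A$ is the demand created by cranking $A$.

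A set $A\subseteq G$ **feeds** a demand $\mu\in\mathbb R_{\ge0}^N$ if
$$\mu(W)\le\kappa_A(W):=s(W)+p_A(W)\qquad\text{for all }W\subseteq N.\tag{1}$$

Let $\Gamma_\mu$ be the undirected network obtained from the grid by joining each unit $g$ to its bus with capacity $p_g$, and each bus $i$ to a new sink with capacity $\mu_i$. The maximum flow from $A$ to the sink is
$$f_\mu(A)=\min_{W\subseteq N}\{s(W)+\mu(W)+p(A\setminus G(W))\}.\tag{2}$$
This function is monotone and submodular, and $A$ feeds $\mu$ exactly when $f_\mu(A)=\mu(N)$.

## 4. Black Start Allocation Model

A **plan** specifies an allocation $S\subseteq G$ with $c(S)\le B$, start times $\sigma_g\in\{0,1,\dots,\infty\}$, and the energized buses $N_t$ and branches $E_t$ at each integer time $t\ge0$. Unit $g$ is *cranking* when $\sigma_g\le t<\sigma_g+\tau_g$, and *running* afterward. A plan obeys three rules.

**(M1)** Initially $N_0=E_0=\emptyset$. A branch of $E_t$ has both endpoints in $N_t$ and at least one in $N_{t-1}$. Also, $|E_t\setminus E_{t-1}|\le K$.

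**(M2)** The bus of a running unit, or of a cranking unit outside $S$, is energized. Every component of $(N_t,E_t)$ contains a running unit.

**(M3)** At each time, a flow on $E_t$ within the ratings balances the following injections. A cranking unit outside $S$ consumes $a_g$. A running unit produces an amount in $[p_g^{\min},p_g]$, or in $[0,p_g]$ if it belongs to $S$. Other units inject nothing. An energized bus $i$ serves a load in $[0,D_i]$.

These rules and the budget express constraints (1a)–(1t) of PARO. Fix a set $G^{\rm req}\subseteq G$ of required units, possibly empty or all of $G$. The **restoration time** of a plan is the first time at which all buses and branches are energized, all required units are running, and all load is served.

**ASSUMPTION 1.** *(i) The buses that carry units are connected to one another through branches of rating at least $2\alpha$.*

*(ii) Every unit satisfies $p_g\ge a_g$.*

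*(iii) The total load satisfies $D(N)\ge\alpha$.*

*(iv) The intact grid can absorb the minimum outputs: $p_G^{\min}(W)\le D(W)+s(W)$ for all $W\subseteq N$.*

Part (i) is the backbone condition. Branches off the backbone may have any rating, and a small unit need not be able to crank a large one.

**THEOREM 1.** *Let Assumption 1 hold. Given an integer $T\ge1$, a deterministic algorithm, polynomial in $T$ and the input size, either concludes correctly that no plan has restoration time at most $T$, or returns a plan with restoration time at most $(78J+240)T$. The returned plan satisfies the budget and (M1)–(M3) exactly.*

If restoration is possible at all, it is possible within $|E|+\sum_g\tau_g$ steps: start the BSUs that are used, energize the branches one at a time, and crank the other units one at a time in their original order. Trying $T=1,2,\dots$ therefore gives a $(78J+240)$-approximation. Its running time is polynomial when cranking times are written in unary, as they effectively are in a time-indexed model.

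Our plans first energize the grid and then crank. Call the system **ready** if all buses and branches are energized, all BSUs are running, and no unit is cranking. A **round** starts a set of units together in a ready system and waits until all of them are running.

**PROPOSITION 1.** *Let Assumption 1(iv) hold, and let the system be ready with running set $R$. A set $Y\subseteq G\setminus R$ can be started in one round if and only if $R$ feeds $a_Y$. All load can be served if and only if $R$ feeds $D$.*

This is essentially Proposition 9 of PARO.

## 5. Reformulating the Cranking Constraints

### 5.1. Selecting Sources

Fix a demand $\mu$. The **reach** of unit $g$ is $\rho_g=f_\mu(\{g\})$, the amount of $\mu$ that it could supply alone. The next two statements do not need Assumption 1.

**PROPOSITION 2 (Chakrabarty et al. 2013).** *If $f_\mu(Y\setminus\{g\})<f_\mu(Y)$ for all $g\in Y$, then $\rho(Y)\le2f_\mu(Y)$.*

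**PROPOSITION 3.** *Let $H,Y\subseteq G$ be disjoint. Suppose that $H\cup Y$ feeds $\mu$, but ceases to do so when any one unit of $Y$ is removed. If $A\subseteq G$ feeds $2\mu$, then*
$$\rho_Y(W)\le12s(W)+8\rho_{A\setminus H}(W)\qquad\text{for all }W\subseteq N.$$

Suppose that $G$ feeds $\mu$. **Reverse deletion** starts from $G$, scans the units in a given order, and discards a unit whenever the remaining set still feeds $\mu$. We scan first the units with the least reach per unit of cranking power.

**PROPOSITION 4.** *Let Assumption 1 hold, let $G$ feed $\mu$, and let $\mu(N)\ge\alpha$. Then $\rho_g\ge a_g$ for every $g$. Let $X$ be the output of reverse deletion. Let $C$ be a consecutive block of the scanning order, sorted by nondecreasing $\rho_g/a_g$, and let $C^-$ be the set of units scanned before $C$. For every $A$ that feeds $2\mu$ and every $W\subseteq N$,*
$$a_{X\cap C}(W)\le12s(W)+8a_{A\cap C}(W)+8p_{A\cap C^-}(W).\tag{3}$$

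Note that $X$ is computed without knowledge of $A$ or $W$.

### 5.2. Trading Power for Time

Proposition 4 loses a constant factor in power. Ratings cannot be exceeded, and a unit cannot be cranked at reduced power, so the loss has to be repaid in time.

**PROPOSITION 5.** *Let Assumption 1 hold, and let the system be ready with a running set $R$ such that $p(R)\ge\alpha$. If $R$ feeds $a_Z/80$, then all of $Z$ can be made to run in at most 32 rounds. These rounds start only units of $Z$ and can be found in polynomial time.*

### 5.3. A New Family of Valid Inequalities

Fix the deadline $T$ and discard the units with $\tau_g>T$. This preserves Assumption 1 with the original $\alpha$ and does not increase $J$. From here through Section 6, $G$ and $J$ refer to the remaining units. We **reject** $T$ if a required unit was discarded, if $G$ does not feed $D$, or if $|E|>KT$. In each case no plan meets the deadline.

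Let $\ell_1<\dots<\ell_J$ be the cranking times rounded down to powers of two. A unit has **class** $j$ if $\ell_j\le\tau_g<2\ell_j$. For every multiple $t$ of $\ell_j$ with $0\le t<T$, create a **slot** $(t,j)$ of class $j$. Sort the slots by increasing $t$, and for equal $t$ by decreasing class. Append a final slot of class $J$. Number the slots $1,\dots,m$, and let $j_k$ be the class of slot $k$.

The classes present at any given $t$ form an initial segment of $\{1,\dots,J\}$. Also, $\ell_J\le T$ and $\sum_j\ell_j\le2T$. Hence
$$j_1=j_m=J,\qquad j_{k+1}\ge j_k-1,\qquad\sum_{k=1}^m\ell_{j_k}\le(J+3)T.\tag{4}$$

A **chain** is a sequence $A_0\subseteq\dots\subseteq A_{m-1}$ of sets of units with the following properties.

**(C1)** $A_0=A_1=\dots=A_J$.

**(C2)** Each set $\Delta_k=A_k\setminus A_{k-1}$ consists of units of class $j_k$, and $A_{k-1}$ feeds $a_{\Delta_k}$.

**(C3)** $A_{m-1}$ contains $G^{\rm req}$ and feeds $D$.

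**PROPOSITION 6.** *If a plan with allocation $S^*$ has restoration time at most $T$, then there is a chain with $A_0\subseteq S^*$ such that every bus is within $T$ branches of a unit of $A_0$.*

We now compute a set $Z_k$ of units to be started in each slot. Let $X^D$ be an inclusion-minimal set that feeds $D$. Put $Z_m=G^{\rm req}\cup X^D$, and let the other sets $Z_k$ be initially empty. For $k=m,m-1,\dots,2$, do the following.

1. Put $\mu_k=a_{Z_k}/80$. If $\mu_k(N)<\alpha$, skip the next two steps.
2. For $r<k$, let $C_{k,r}$ be the set of units $g$ for which $r$ is the last slot before $k$ whose class is at least that of $g$. These blocks partition $G$. Order them by increasing $r$, and sort each by nondecreasing $f_{\mu_k}(\{g\})/a_g$.
3. Apply reverse deletion for $\mu_k$ in this order, obtaining $X_k$. For each $r<k$, add $X_k\cap C_{k,r}$ to $Z_r$.

Step 3 is well defined because $Z_k$ itself feeds $\mu_k$, by Assumption 1(ii). Every unit of $Z_k$ has class at most $j_k$. We call $Z_1$ the **seed set**, and we refer to
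$$24s(W)+16\sum_{g\in G(W)}a_gy_g\ \ge\ a_{Z_1}(W),\qquad W\subseteq N,\tag{5}$$
as the *seed inequalities*. Here $y_g$ is the allocation variable of unit $g$.

**THEOREM 2.** *Let Assumption 1 hold.*

*(a) For every chain, the incidence vector of $A_0$ satisfies (5). Hence (5) is valid for every allocation that permits restoration by time $T$.*

*(b) Suppose that the system is ready, and that its running set $R$ feeds $a_{Z_1}/80$ and satisfies $p(R)\ge\alpha$. Then restoration can be completed in at most $32m$ rounds, of total length at most $64(J+3)T$.*

The seed set depends on neither the costs nor the budget. The inequalities (5) say that one transportation problem is feasible, so they can be imposed with one flow variable per branch.

## 6. Allocating the Black Start Units

Let $I$ be a maximal set of buses at pairwise distance greater than $2T$, with distance measured in branches. For $i\in I$, let $\mathcal B_i$ be the set of units within distance $T$ of $i$. These sets are disjoint. Put $q_g=\min\{p_g,\alpha\}$, so that $a_g\le q_g\le p_g$. For each unit $h$, which serves as a guess for the largest BSU, consider the linear program
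$$\begin{aligned}
\text{maximize}\quad&\textstyle\sum_g q_gy_g\\
\text{subject to}\quad&\textstyle\sum_g c_gy_g\le B,\qquad y(\mathcal B_i)\ge1\ \ (i\in I),\qquad\text{(5)},\\
&y_h=1,\qquad y_g=0\ \text{ if }q_g>q_h,\qquad 0\le y\le1.
\end{aligned}\tag{6}$$
It has no time index.

**PROPOSITION 7.** *Let Assumption 1 hold. From any feasible point $y$ of (6), one can find in polynomial time a set $S$ that contains $h$, meets every $\mathcal B_i$, feeds $a_{Z_1}/80$, and satisfies $c(S)\le B$ and $\sum_gq_gy_g\le3q(S)$.*

To apply Theorem 2(b), the running capacity must also reach $\alpha$. The following **ignition** procedure starts from a ready system with running set $S$. It goes through the slots $k=1,\dots,m-1$, and it stops with success as soon as the running capacity $P$ is at least $\alpha$.

In slot $k$, it sorts all units of class $j_k$ with $a_g\le P$, running or not, by nonincreasing $p_g/a_g$. It takes the shortest prefix with total cranking power at least $3P$, or the whole list if there is no such prefix. It then starts the units taken that are not yet running.

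**PROPOSITION 8.** *Let Assumption 1 hold. Ignition can be carried out in at most $14(J+3)T$ steps. Suppose that a plan has restoration time at most $T$. Then for some $h$ the program (6) is feasible, and ignition succeeds from any set $S$ obtained by applying Proposition 7 to an optimal solution.*

The algorithm of Theorem 1 tries every $h$. For a successful choice, it energizes the grid from $S$, performs ignition, and starts $Z_1,\dots,Z_m$ in turn.

## 7. Limits and Further Consequences

### 7.1. NP-hardness

**PROPOSITION 9.** *Fix $\varepsilon>0$, and consider instances in which all cranking times equal 1.*

*(a) If only parts (ii)–(iv) of Assumption 1 are imposed, it is NP-hard to approximate the optimal restoration time within $|N|^{1-\varepsilon}$.*

*(b) Under all of Assumption 1, it is NP-hard to approximate it within $2-\varepsilon$.*

Some condition on the ratings is therefore necessary. For bounded $J$, Theorem 1 is best possible up to the value of the constant, unless P = NP.

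### 7.2. Polyhedral Analysis

The hardness in Proposition 9(a) comes entirely from the timing. For $X\subseteq G$, let $b(X)$ be the minimum capacity of a cut of $\Gamma_0$ with $X$ on one side and $G\setminus X$ on the other. Call a nonempty set $X$ **blocked** if $b(X)<\min_{g\in X}a_g$.

**PROPOSITION 10.** *Let Assumption 1(ii) and (iv) hold, let $G$ feed $D$, and let $G^{\rm req}=G$. The inclusion-minimal blocked sets are pairwise disjoint and can be found in polynomial time. Disregarding the budget, the convex hull of the allocations that permit restoration in finite time is*
$$\{y\in[0,1]^G:\ y(X)\ge1\text{ for every minimal blocked set }X\}.$$

Under these conditions, and for arbitrary ratings, the least budget that can restart the system buys the cheapest unit of each minimal blocked set.

### 7.3. Source Location and Broadcasting

In simultaneous source location, the nodes of a capacitated undirected graph have demands and positive costs. We seek a cheapest set of sources that can supply all demands at once.

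**COROLLARY 1.** *One can find in polynomial time a set of sources that costs at most 8 times the optimum and supplies all demands when the edge capacities are doubled.*

In all-port line broadcasting, one node initially holds a message. In each round, informed nodes may inform any number of other nodes, provided that the calls use pairwise edge-disjoint paths.

**COROLLARY 2.** *In every connected undirected graph, the minimum number of rounds of all-port line broadcasting can be approximated within a factor of 192 in polynomial time.*

## 8. Conclusions and Future Research

Under Assumption 1, minimum-time black start allocation can be approximated within a factor independent of the network, without exceeding the budget or any rating. The allocation is obtained by rounding a linear program with no time index.

We do not know whether the dependence on $J$ is necessary, or whether a backbone rating of $\alpha$ would suffice. Our results do not cover cumulative objectives, reactive power, or Kirchhoff's voltage law. It would also be useful to test the seed set as a starting point for integer programming solvers.

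## References

Andreev K, Garrod C, Golovin D, Maggs B, Meyerson A (2009) Simultaneous source location. *ACM Transactions on Algorithms* 6(1).

Arata K, Iwata S, Makino K, Fujishige S (2002) Locating sources to meet flow demands in undirected networks. *Journal of Algorithms* 42(1):54–68.

Chakrabarty D, Krishnaswamy R, Li S, Narayanan S (2013) Capacitated network design on undirected graphs. *Proceedings of APPROX-RANDOM 2013* (Springer).

Chopra S, Qiu F, Shim S (2022) Parallel power system restoration. arXiv:2204.01837.

Cohen J, Fraigniaud P, Mitjana M (2002) Polynomial-time algorithms for minimum-time broadcast in trees. *Theory of Computing Systems* 35(6).

Farley AM (1980) Minimum-time line broadcast networks. *Networks* 10:59–70.

Fraigniaud P (2001) Minimum-time broadcast under edge-disjoint paths modes. *Proceedings of the 2nd International Conference on Fun with Algorithms*.

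Hochbaum DS, Shmoys DB (1986) A unified approach to approximation algorithms for bottleneck problems. *Journal of the ACM* 33(3):533–550.

Patsakis G, Aravena I, Rajan D, Oren S. Formulations and valid inequalities for optimal black start allocation in power systems. Manuscript.

Patsakis G, Rajan D, Aravena I, Rios J, Oren S (2018) Optimal black start allocation for power system restoration. *IEEE Transactions on Power Systems* 33(6):6766–6776.

Qiu F, Wang J, Chen C, Tong J (2016) Optimal black start resource allocation. *IEEE Transactions on Power Systems* 31(3):2493–2494.

Schrijver A (2003) *Combinatorial Optimization: Polyhedra and Efficiency* (Springer).

Shmoys DB, Tardos É (1993) An approximation algorithm for the generalized assignment problem. *Mathematical Programming* 62:461–474.

Sun W, Liu CC, Zhang L (2011) Optimal generator start-up strategy for bulk power system restoration. *IEEE Transactions on Power Systems* 26(3):1357–1366.

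Zuckerman D (2007) Linear degree extractors and the inapproximability of max clique and chromatic number. *Theory of Computing* 3:103–128.

# Proofs of Statements

## EC.1. Preliminaries and Proof of Proposition 1

The backbone enters through the following lemma.

**LEMMA EC.1.** *Let Assumption 1(i) hold.*

*(a) If $\emptyset\ne G(W)\ne G$, then $s(W)\ge2\alpha$. Hence $\kappa_R(W)\ge\min\{\alpha,p(R)\}$ for every $R\subseteq G$ and every $W$ with $G(W)\ne\emptyset$.*

*(b) The units can be listed so that every $W\subseteq N$ separates at most $s(W)/\alpha$ consecutive pairs. In particular, $G(W)$ is a union of at most $1+s(W)/(2\alpha)$ intervals of the list.*

*Proof.* Take a tree of branches rated at least $2\alpha$ that contains all buses with units. Part (a) is immediate. For (b), take a closed walk that traverses each tree branch twice, and list the units in the order in which their buses are first visited. At most $s(W)/(2\alpha)$ tree branches leave $W$, so the walk crosses the cut at most $s(W)/\alpha$ times. Finally, $r$ maximal intervals create at least $2(r-1)$ separated pairs. □

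We call this list the *tour order*. We also use *next-fit packing*, which divides a list of weights, each at most $P$, into consecutive bins of weight at most $P$. Any two adjacent bins together weigh more than $P$.

*Proof of Proposition 1.* By Hoffman's circulation theorem, a flow with net bus injections in intervals $[l_i,u_i]$ exists if and only if $l(W)\le s(W)$ and $-u(W)\le s(W)$ for all $W$. In both statements $l(W)\le p_G^{\min}(W)-D(W)$, so the first family holds by Assumption 1(iv). The second family is (1), with $\mu=a_Y$ or $\mu=D$. When a unit finishes early in a round, the demand decreases and the running set grows, so (1) continues to hold. □

## EC.2. Proofs of Statements of Section 5.1

### EC.2.1. Proof of Proposition 2

We include a proof for completeness. Write $f=f_\mu$ and $n=|Y|$, and let $d$ be the cut function of $\Gamma_\mu$. For $n\le2$ the claim follows from monotonicity, so let $n\ge3$.

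For $g\in Y$, let $U_g$ be the sink side of a minimum cut between $Y\setminus\{g\}$ and the sink. Since $d(U_g)<f(Y)$, we have $U_g\cap Y=\{g\}$. For a node $v$, put $M(v)=\{g\in Y:v\in U_g\}$, and define
$$Q_g=\{v:M(v)=\{g\}\},\qquad V_j=\{v:|M(v)|\ge j\}.$$
The set $Q_g$ contains $g$ but not the sink, so $d(Q_g)\ge\rho_g$. For $3\le j\le n$, the set $V_j$ contains the sink and avoids $Y$, so $d(V_j)\ge f(Y)$. We claim that
$$\sum_{g\in Y}d(Q_g)+\sum_{j=3}^nd(V_j)\le\sum_{g\in Y}d(U_g).$$
An edge $vw$ with $M(v)=M(w)$ is counted on neither side. Otherwise, let $k=|M(v)|\le l=|M(w)|$. The right side counts the edge $|M(v)\triangle M(w)|$ times. If $k=l=1$, both sides count it twice. In all other cases the left side counts it at most $l-k\le|M(v)\triangle M(w)|$ times. This proves the claim, and therefore $\rho(Y)+(n-2)f(Y)\le nf(Y)$. □

### EC.2.2. Proof of Proposition 3

Let $U\subseteq N$ maximize the supermodular function $\varphi(W)=\mu(W)-s(W)-p_H(W)$. Let $\nu$ agree with $\mu$ on $U$ and vanish elsewhere. Write $s(Q,Q')$ for the total rating between disjoint sets $Q$ and $Q'$.

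*Step 1: the boundary of $U$.* Take any $W$ and put $Q=W\cap U$. The inequality $\varphi(U)\ge\varphi(U\setminus Q)$ reads
$$s(Q,N\setminus U)+p_H(Q)\le\mu(Q)+s(Q,U\setminus Q).$$
Add $s(Q,U\setminus Q)$ to both sides. Since $s(Q,U\setminus Q)\le s(W)$, we obtain
$$s(W\cap U)+p_H(W\cap U)\le\nu(W)+2s(W).\tag{EC.1}$$

*Step 2: every unit of $Y$ is needed for $\nu$.* Let $g\in Y$. By hypothesis, some $W'$ satisfies $\varphi(W')>p_{Y\setminus\{g\}}(W')$. Supermodularity and the choice of $U$ give $\varphi(W'\cap U)\ge\varphi(W')$. Thus $W'\cap U$ also violates (1) for $(H\cup Y)\setminus\{g\}$, and this set of units does not feed $\nu$. Since $H\cup Y$ feeds $\mu$, the bus of $g$ lies in $W'\cap U$.

The set $H\cup Y$ feeds $\nu$, so removing $g$ from it lowers $f_\nu$. By submodularity, removing $g$ from any subset of $Y$ that contains it also lowers $f_\nu$. Proposition 2, applied to $\nu$ and $Y\cap G(W)$, and formula (2) now give
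$$\sum_{g\in Y\cap G(W)}f_\nu(\{g\})\le2\bigl(s(W)+\nu(W)\bigr).$$
If $W'$ is any set containing the bus of $g\in Y$, then $W'\cap U$ contains it too. By (2) and (EC.1),
$$\rho_g\le s(W'\cap U)+\mu(W'\cap U)\le2\bigl(s(W')+\nu(W')\bigr).$$
Together with $\rho_g\le p_g$, this shows that $\rho_g\le2f_\nu(\{g\})$. Consequently,
$$\rho_Y(W)\le4s(W)+4\nu(W).\tag{EC.2}$$

*Step 3: comparison with $A$.* Take a flow in which $A$ supplies $2\mu$, and let $x_g\in[0,p_g]$ be the output of $g\in A$. For every $W'$ containing the bus of $g$, flow balance gives $x_g\le s(W')+2\mu(W')$. Hence $x_g\le2\rho_g$. Flow balance on $W\cap U$, followed by (EC.1), gives
$$2\nu(W)\le s(W\cap U)+p_H(W\cap U)+2\rho_{A\setminus H}(W)\le\nu(W)+2s(W)+2\rho_{A\setminus H}(W).$$
Thus $\nu(W)\le2s(W)+2\rho_{A\setminus H}(W)$. Substituting in (EC.2) completes the proof. □

### EC.2.3. Proof of Proposition 4

Let $W$ contain the bus of $g$. If $G(W)\ne G$, then $s(W)\ge2\alpha$. Otherwise, since $G$ feeds $\mu$, we have $\mu(N\setminus W)\le s(W)$, and so $s(W)+\mu(W)\ge\alpha$. By (2), $\rho_g\ge\min\{p_g,\alpha\}\ge a_g$.

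For $\theta\ge1$, let $C_\theta=\{g\in C:\rho_g/a_g\le\theta\}$. Put $H=G\setminus(C^-\cup C_\theta)$ and $Y=X\setminus H$. The set $H\cup Y$ contains $X$, so it feeds $\mu$. Moreover, $H$ is a final segment of the scanning order. When a unit $g\in Y$ was scanned and retained, the current set therefore contained $H\cup Y$. Hence $(H\cup Y)\setminus\{g\}$ does not feed $\mu$. Proposition 3 and $\rho\le p$ give
$$\rho_{X\cap C_\theta}(W)\le12s(W)+8\rho_{A\cap C_\theta}(W)+8p_{A\cap C^-}(W).$$
Integrate against $d\theta/\theta^2$ over $[1,\infty)$. This measure has total mass one, and $\int_{\rho_g/a_g}^\infty\rho_g\,\theta^{-2}d\theta=a_g$. The result is (3). □

## EC.3. Proof of Proposition 5

Remove from $Z$ the units that are already running. Only sets $W$ with $G(W)\ne\emptyset$ matter. For such a set, write $\kappa=\kappa_R(W)$, and note that $\kappa\ge\alpha$ and $\kappa\ge s(W)$.

*Halving.* Suppose that $R$ feeds $a_Y/\lambda$. Go through the units $g_1,\dots,g_n$ of $G$ in tour order. Give each unit of $Y$ a sign so that all signed partial sums $P_1,\dots,P_n$ of the cranking powers of $Y$ lie in $[-\alpha,\alpha]$. This is achieved by choosing each sign opposite to the current sum. Reversing all signs if necessary, assume $P_n\ge0$. Let $Y^+$ and $Y^-$ be the two sign classes, and let $x_i$ indicate whether $g_i\in G(W)$. Summation by parts gives
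$$a_{Y^+}(W)-a_{Y^-}(W)=\sum_{i<n}P_i(x_i-x_{i+1})+P_nx_n.$$
By Lemma EC.1(b), this quantity lies in $[-s(W),\,s(W)+\alpha]$. The lower bound and $a\le p$ show that $Y^+$ feeds $a_{Y^-}$. The upper bound shows that
$$a_{Y^+}(W)\le\tfrac12\bigl(\lambda\kappa+s(W)+\alpha\bigr)\le(\lambda/2+1)\kappa.$$

Apply this step seven times, starting from $Z$ and $\lambda=80$. Each step halves $\lambda-2$. We obtain $Z'\subseteq Z$ such that $R$ feeds $a_{Z'}/3$. Once $Z'$ is running, seven rounds start the rest of $Z$.

*Starting $Z'$.* Pack $Z'$ in tour order, by next-fit, into bins of cranking power at most $\alpha$. Color the bins cyclically with 25 colors. We show that $R$ feeds the cranking demand of each color.

Write $G(W)$ as a union of $r\le1+s(W)/(2\alpha)$ disjoint intervals. An interval that meets $b\ge1$ bins of the given color contains $b-1$ disjoint runs of 24 entire bins, and each run weighs more than $12\alpha$. Let $e$ be the total number of these runs. Then $12\alpha e\le a_{Z'}(W)\le3\kappa$, and the demand of the color in $W$ is at most $\alpha(r+e)$. There are three cases.

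- If $e=0$ and $r=1$, this is $\alpha\le\kappa$.
- If $e=0$ and $r\ge2$, it is at most $2\alpha(r-1)\le s(W)\le\kappa$.
- If $e\ge1$, it is at most $s(W)/2+2\alpha e\le\kappa$.

By Proposition 1, $25+7=32$ rounds suffice. □

## EC.4. Proofs of Statements of Section 5.3

### EC.4.1. Proof of Proposition 6

Let $t^*\le T$ be the restoration time, and let $F$ be the set of units running at $t^*$. No unit of $F$ was discarded. Put $A_0=S^*\cap F$. A unit $g\in F\setminus S^*$ of class $j$ cranks during at least $\ell_j$ consecutive steps before $t^*$. One of these steps, say $t$, is a multiple of $\ell_j$. Assign $g$ to slot $(t,j)$. Let $A_k$ consist of $A_0$ and the units assigned to the first $k$ slots.

Since $N_0=\emptyset$, no unit outside $S^*$ cranks at time 0. This gives (C1). The units assigned to slot $k=(t,j)$ all crank at time $t$. If there are any, then $t<t^*$, and every unit running at $t$ either lies in $A_0$ or was assigned to an earlier time. Summing (M3) over $W$ gives (C2). Finally, $A_{m-1}=F$ gives (C3).

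We show by induction that, for $t\le t^*$, every bus of $N_t$ is within $t$ branches of a unit of $A_0$. Let $i\in N_t\setminus N_{t-1}$. If $i$ meets a branch of $E_t$, then by (M1) it has a neighbor in $N_{t-1}$. Otherwise, by (M2), it carries a running unit. That unit was cranking or running at time $t-1$, when $i$ was not energized, so it lies in $S^*$ and hence in $A_0$. □

### EC.4.2. Proof of Theorem 2

Say that slot $k$ *contributes* to slot $r<k$ if steps 2 and 3 are executed for $k$ and $X_k\cap C_{k,r}\ne\emptyset$.

*At most two slots contribute to $r$.* Suppose that $k$ does. By the definition of $C_{k,r}$, every slot strictly between $r$ and $k$ has class less than $j_r$. Every such slot also has class less than $j_k$. Otherwise, all of $Z_k$ would be scanned after $C_{k,r}$, and since $Z_k$ feeds $\mu_k$, all of $C_{k,r}$ would be discarded.

If $k>r+1$, it follows from (4) that $j_r-1\le j_{r+1}<j_k$, so $j_k\ge j_r$. Thus $k$ is either $r+1$ or the first slot after $r$ of class at least $j_r$.

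*Part (a).* Fix a chain. We prove by downward induction that
$$A_{k-1}\text{ feeds }a_{Z_k}/40=2\mu_k,\qquad 2\le k\le m.\tag{EC.3}$$

For $k=m$, put $F=A_{m-1}$. By minimality and submodularity, every subset of $X^D$ satisfies the hypothesis of Proposition 2 for the demand $D$. By Proposition 4 and Assumption 1(iii), $f_D(\{g\})\ge a_g$ for all $g$. Hence
$$a_{X^D}(W)\le2f_D(X^D\cap G(W))\le2\bigl(s(W)+D(W)\bigr)\le4\kappa_F(W).$$
Also $a_{G^{\rm req}}(W)\le p_F(W)$. Thus $a_{Z_m}\le5\kappa_F$, which proves the base case.

Now let $r<m$, and suppose that (EC.3) holds for all later slots. Let $k$ contribute to $r$. Apply (3) with $\mu=\mu_k$, $A=A_{k-1}$, and $C=C_{k,r}$.

A unit of $C$ has a higher class than each of the slots $r+1,\dots,k-1$, so (C2) gives $A\cap C\subseteq A_r$. A unit of $C^-$ has a higher class than each of the slots $r,\dots,k-1$, so $A\cap C^-\subseteq A_{r-1}$. Since $C$ and $C^-$ are disjoint and $a\le p$,
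$$a_{X_k\cap C}(W)\le12s(W)+8a_{\Delta_r}(W)+8p_{A_{r-1}}(W)\le20\kappa_{A_{r-1}}(W).$$
The last step uses (C2). There are at most two contributions, so (EC.3) holds for $r$.

For $r=1$ we have $C^-=\emptyset$ and $A\cap C\subseteq A_1=A_0$. By (3), each contribution to $Z_1$ is then at most $12s(W)+8a_{A_0}(W)$. Adding at most two of them gives (5) for $A_0$. Validity for allocations follows from Proposition 6, because the coefficients in (5) are nonnegative.

*Part (b).* We start $Z_1,\dots,Z_m$ in turn. When slot $k$ is reached, the running set feeds $a_{Z_k}/80$. For $k=1$ this is the hypothesis. For $k\ge2$ with $\mu_k(N)<\alpha$, it follows from Lemma EC.1(a). Otherwise, it holds because $X_k\subseteq Z_1\cup\dots\cup Z_{k-1}$ is already running.

By Proposition 5, slot $k$ needs at most 32 rounds, each shorter than $2\ell_{j_k}$. By (4), the total length is at most $64(J+3)T$. At the end, $G^{\rm req}$ and $X^D$ are running, and all load can be served by Proposition 1. □

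## EC.5. Proofs of Statements of Section 6 and of Theorem 1

### EC.5.1. Proof of Proposition 7

List the units with $q_g\le q_h$ in tour order, and give unit $g$ the mass $q_gy_g\le\alpha$. Divide the list into consecutive groups, closing a group as soon as its mass reaches $2\alpha$. Every group has mass less than $3\alpha$, and only the last can have mass less than $2\alpha$.

Sort each group by nonincreasing $q_g$. Minimize $\sum_gc_gz_g$ subject to
$$z(\mathcal B_i)\ge1\ \ (i\in I),\qquad z(Q)\ge\lfloor y(Q)\rfloor\ \ (Q\text{ a prefix of a sorted group}),\qquad\lfloor y\rfloor\le z\le\lceil y\rceil.$$
The point $y$ is feasible. The sets $\mathcal B_i$ form one laminar family, and the prefixes form another. The incidence matrix of the union of two laminar families is totally unimodular (see Schrijver 2003, Chapter 41). An optimal vertex is therefore the incidence vector of a set $S$. This set contains $h$, meets every $\mathcal B_i$, and has $c(S)\le B$.

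Consider a group $L$ with sorted values $q_{(1)}\ge\dots\ge q_{(n)}$ and prefixes $Q_1,\dots,Q_n$. With $q_{(n+1)}=0$,
$$q(S\cap L)=\sum_i(q_{(i)}-q_{(i+1)})|S\cap Q_i|\ge\sum_i(q_{(i)}-q_{(i+1)})(y(Q_i)-1)\ge\sum_{g\in L}q_gy_g-q_h.$$
In particular, a group of mass at least $2\alpha$ has mass at most $2q(S\cap L)$.

Fix $W$ with $G(W)\ne\emptyset$. By Lemma EC.1(b), at most $s(W)/\alpha$ groups are split by $W$, and their total mass is at most $3s(W)$. The groups contained in $G(W)$ have total mass at most $2q_S(W)+q_h$. If $G(W)\ne G$, then $q_h\le s(W)/2$. Otherwise $q_h\le q_S(W)$. In either case,
$$\sum_{g\in G(W)}q_gy_g\le\tfrac72s(W)+3q_S(W).$$
For $W=N$, this is the last assertion of the proposition. Combining it with (5) and $a\le q\le p$ gives
$$a_{Z_1}(W)\le80s(W)+48p_S(W)\le80\kappa_S(W).\qquad\square$$

### EC.5.2. Proof of Proposition 8

Let $P<\alpha$ be the running capacity at the beginning of a slot. The units taken have total cranking power less than $4P$, and each has cranking power at most $P$. Next-fit packs them into at most seven bins of weight at most $P$. By Lemma EC.1(a), each bin can be started in one round. The time bound follows from (4).

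Call a set of units of class $j_k$ *admissible* in slot $k$ if each member has $a_g\le P$ and the total cranking power is at most $3P$. By the greedy solution of the fractional knapsack problem, the units taken have at least the capacity of any admissible set.

Take the chain of Proposition 6, and let $h$ maximize $q_g$ over $A_0$. By that proposition and Theorem 2(a), the incidence vector of $A_0$ is feasible for (6). Proposition 7 therefore gives $q(A_0)\le3q(S)$.

Suppose that ignition fails. Then $p_h\le p(S)<\alpha$. Every $g\in A_0$ thus satisfies $a_g\le p_g=q_g\le p(S)$, and $a(A_0)\le3p(S)$. Let $G_j$ be the set of units of class $j$, and let $R_k$ be the running set after slot $k$. We claim that
$$p(R_k\cap G_j)\ge p(A_k\cap G_j)\qquad\text{for all }j\text{ and all }J\le k\le m-1.$$
The first $J$ slots contain each class once, and $A_0\cap G_j$ is admissible in the slot of class $j$. With (C1), this proves the claim for $k=J$.

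For $k>J$, induction gives $P\ge p(A_{k-1})$. Hence $a(A_{k-1})\le P$, and (C2) with $W=N$ gives $a(\Delta_k)\le P$. So $A_k\cap G_{j_k}$ is admissible. The other classes of the chain do not change in slot $k$, and the claim follows.

We conclude that $p(R_{m-1})\ge p(A_{m-1})\ge D(N)\ge\alpha$, a contradiction. □

### EC.5.3. Proof of Theorem 1

Unless $T$ is rejected in Section 5.3, compute $Z_1,\dots,Z_m$. For each $h$ with (6) feasible, round an optimal solution and simulate ignition. If no choice succeeds, Proposition 8 shows that no plan has restoration time at most $T$. Otherwise, take a successful set $S$ and build the following plan.

Start all units of $S$ at time 0, and energize their buses as they begin to run. This is complete by time $T$. From then on, call a de-energized branch *eligible* if it has an endpoint that was energized at the previous step. In each step, energize $K$ eligible branches with their endpoints, or all eligible branches if there are fewer. No load is served and no power flows. Since BSUs may have zero output, (M1)–(M3) hold.

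At most $|E|/K\le T$ steps energize $K$ branches. Every other step energizes all eligible branches, so after $i$ such steps all buses within distance $i$ of $S$ are energized. Every bus is within $2T$ branches of $I$, and hence within $3T$ branches of $S$. Thus $3T+1$ such steps energize every branch, and the system is ready by time $5T+1\le6T$.

Now perform ignition and apply Theorem 2(b), whose hypotheses hold by Proposition 7 and the success of ignition. The restoration time is at most
$$6T+14(J+3)T+64(J+3)T=(78J+240)T.$$
There are $m\le JT+1$ slots, and each needs $O(|G|)$ maximum flow computations. The algorithm solves at most $2|G|$ linear programs of polynomial size. All remaining steps are sorting and packing. □

## EC.6. Proofs of Statements of Section 7

In the reductions below, all minimum outputs are zero and $K=|E|$.

### EC.6.1. Proof of Proposition 9

*(a)* Take a graph $\mathcal H$ with $n$ vertices and chromatic number $\chi$. Make each vertex a bus and each edge a branch of rating 1. Add a root bus with load $2n$, joined to each vertex $v$ by a branch of rating $2n-\deg(v)$. Each vertex carries a unit of cost 1 with $a_g=p_g=2n$. The root carries a unit of cost 0, cranking power $2n$, and capacity $2n^2$. Let $B=0$ and $G^{\rm req}=G$. Parts (ii)–(iv) of Assumption 1 hold.

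If $u$ and $v$ are adjacent in $\mathcal H$, then $s(\{u,v\})=4n-2$, so their units cannot crank at the same time. The start times therefore form a proper coloring, and the restoration time is at least $\chi$.

Conversely, the system can be ready at time 3. Any independent set can then be started in one round. Each of its vertices $v$ receives $2n-\deg(v)$ directly from the root, and one unit of flow through each neighbor. The root branch of such a neighbor $u$ carries at most $\deg(u)\le2n-\deg(u)$. The optimum therefore lies between $\chi$ and $\chi+3$. For every $\varepsilon>0$, approximating $\chi$ within $n^{1-\varepsilon}$ is NP-hard (Zuckerman 2007), and the claim follows.

*(b)* We adapt the usual reduction for center problems. Take a vertex cover instance on a connected graph, with size bound $B$. Replace each edge by a path of $2\ell$ branches, and attach a further path of $\ell$ branches to its midpoint. Give every branch rating 2. Put a unit with $c_g=a_g=p_g=1$ at each original vertex, put load 1 at one bus, and let $G^{\rm req}=\emptyset$. Assumption 1 holds.

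A vertex cover is within $2\ell$ branches of every bus, and it permits restoration by time $2\ell+2$. If an allocation leaves an edge uncovered, the end of the attached path is at least $4\ell$ branches from every BSU. Restoration then takes at least $4\ell$ steps, by the distance argument in EC.4.1. Choosing $\ell$ large completes the proof. □

### EC.6.2. Proof of Proposition 10

By definition,
$$b(X)=\min_{W\subseteq N}\{s(W)+p_{G\setminus X}(W)+p(X\setminus G(W))\}.$$
We first show that $S$ permits restoration if and only if it meets every blocked set.

Suppose that a plan restores the system although $S$ misses a blocked set $X$. Let $g$ be a first unit of $X$ to start, and let $W$ attain $b(X)$. Since $b(X)<a_g\le p_g$, the bus of $g$ lies in $W$. When $g$ starts, all running units lie outside $X$. Then (M3) gives $a_g\le s(W)+p_{G\setminus X}(W)\le b(X)$, a contradiction.

Conversely, let $S$ meet every blocked set. Since $G$ is blocked, $S$ is nonempty, and the system can be made ready. Let $R\ne G$ be the current running set, and let $g\notin R$ have the least cranking power. If $R$ does not feed $a_{\{g\}}$, then some $W$ containing the bus of $g$ has $s(W)+p_R(W)<a_g$. The set $G(W)\setminus R$ is then blocked and misses $S$, which is impossible. Hence all units can be started one at a time, after which all load can be served.

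Undirected cut functions satisfy $d(U\setminus U')+d(U'\setminus U)\le d(U)+d(U')$. Applying this to minimum cuts gives
$$b(X\setminus X')+b(X'\setminus X)\le b(X)+b(X').$$
Suppose that two distinct minimal blocked sets $X$ and $X'$ intersect. Both differences are nonempty, and we may assume $b(X\setminus X')\le b(X)$. Then $X\setminus X'$ is a smaller blocked set, a contradiction. The minimal blocked sets are thus disjoint, and so the stated polytope is integral.

Finally, the start-up procedure above, applied to $S=G\setminus X$, decides in polynomial time whether $X$ contains a blocked set. Deleting units one at a time yields a minimal blocked set. Repeating this within the complement of the sets already found yields all of them. □

### EC.6.3. Proof of Corollary 1

Place at each node a unit whose capacity is the total demand, and let $\mu$ be half of the demand vector. Apply reverse deletion in order of nondecreasing $\rho_g/c_g$, obtaining $X$. By submodularity, no unit of zero reach is retained.

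An optimal source set $A$ feeds $2\mu$. Let $C_\theta=\{g:\rho_g/c_g\le\theta\}$. As in EC.2.3, Proposition 3 with $W=N$ gives $\rho(X\cap C_\theta)\le8\rho(A\cap C_\theta)$. Integrating against $d\theta/\theta^2$ over $(0,\infty)$ yields $c(X)\le8c(A)$. Since $X$ feeds $\mu$, it supplies $2\mu$ when the capacities are doubled. □

### EC.6.4. Proof of Corollary 2

Let the graph have $n\ge2$ nodes, and let $b^*$ be the optimal number of rounds. Give every edge rating 2. Put at each node a required unit with $a_g=\tau_g=1$, $p_g=n$, and $p_g^{\min}=0$, and put load 1 at the originator. Assumption 1 holds with $\alpha=J=1$.

For $T=b^*+1$ there are $m=b^*+2$ slots. The informed sets of an optimal broadcast form a chain in which $A_0=A_1$ consists of the originator. By Theorem 2(a), the originator feeds $a_{Z_1}/80$. Take the least $T$ for which this last condition holds. Theorem 2(b) then starts all units in at most $32(b^*+2)$ rounds.

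In each round, an informed set $R$ sends one unit of flow to every node of a set $Y$, with at most two units on each edge. Take two copies of the graph with unit capacities. Join a common source to both copies of $R$. For each node of $Y$, add a collector that receives arcs from the two copies of that node and has a unit arc to a common sink.

Sending half of the flow through each copy saturates all collectors, so some integral flow does too. Its path decomposition splits $Y$ into two sets, each of which is reached from $R$ along edge-disjoint paths. We obtain a broadcast with at most $64(b^*+2)\le192b^*$ rounds. □
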